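\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bL}{\mathbf{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Proof of Dai's Characterization of Special Minimal Perfect
Critical Sets of Trees, in Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
A minimal perfect critical set (MPCS) is an inclusion-minimal support of a
Laplacian eigenvector. Let $S$ be a vertex set of a tree in which some member has
no neighbor in $S$ and every member has at most one neighbor outside $S$. Dai's
theorem, stated in a simplified graph, says that $S$ is an MPCS exactly when every
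member has one neighbor outside $S$. The printed statement omits connectivity and
degree conditions that its proof uses, and it is false without them. We give a
short proof of the theorem with these conditions included in the characterization,
and we decide every set that satisfies the original hypotheses. The proof uses
only the eigenvalue equation and three elementary observations about trees.

\medskip
\noindent\textbf{Keywords}\quad
Controllability; leader selection; Laplacian eigenvector; minimal perfect critical
set; tree

\section{Introduction}

A leader-follower network with Laplacian dynamics is controllable precisely when
the leaders meet the support of every Laplacian eigenvector. To choose few
leaders, one therefore wants to recognize the minimal supports from the graph
alone. This paper concerns a class of vertex sets of trees for which this can be
done by counting neighbors and checking connectivity.

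\subsection{Literature Review}

The leader-follower model goes back to Tanner \cite{Tanner}, and its eigenvector
test can be found in \cite{Ji}. Minimal supports of eigenvectors, under the name
of minimal perfect critical sets, were used to select leaders for path-related
graphs in \cite{DaiYuXie}, for trees in \cite{Dai}, and for lobsters in
\cite{DaiLobster}.

The main theorem of \cite{Dai} is its Theorem 5, which describes a special type of
MPCS of a tree. The proof given there is the only one we know. It rests on five
structural propositions (Propositions 3--7) and two lemmas. One of the lemmas
treats diagonal perturbations of a tree Laplacian by induction and row operations.
The proof also transfers eigenvectors to a simplified graph and contracts that
graph to an auxiliary tree.

The zero patterns of eigenvectors of trees were studied by Fiedler \cite{Fiedler};
see \cite{Bahmani} for a later account. Merris \cite{Merris} observed that an edge
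whose ends carry equal values may be deleted without disturbing an eigenvector.
This edge principle was used to describe eigenvectors with entries in
$\{-1,0,1\}$, for general graphs in \cite{Caputo} and for trees in
\cite[Theorems 2.8 and 3.1]{Alencar}. The latter argument deletes such edges and
then inspects a leaf. Our Lemma \ref{lem:edge} makes the same move, with no
assumption on the entries.

The support of an eigenvector is also a \emph{fort} in the sense of zero forcing:
no outside vertex has exactly one neighbor in it. Our Lemma \ref{lem:leaf} is a
known fact about forts of trees \cite[Lemma 4.13]{Forts} and is equivalent to
\cite[Proposition 3]{Dai}. Minimal forts of trees are characterized in
\cite{CameronLi}, but the MPCS considered here need not be minimal forts
(Section \ref{sec:example}).

Our contribution is a shorter proof of Dai's theorem, together with the correction
that its statement needs. None of the results above is assumed in the proof.
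Section \ref{sec:mpcs} recalls the definitions. Section \ref{sec:trees} proves the
characterization, first in the tree itself (Theorem \ref{thm:main}) and then under
the exact hypotheses of \cite{Dai} (Theorem \ref{thm:tilde}).
Section \ref{sec:discussion} shows that the correction cannot be avoided and
compares the two proofs. Section \ref{sec:conclusion} concludes.

\subsection{Notations and Preliminary Results}

Throughout, $G=(V,E)$ is a finite tree with at least two vertices. A vertex of
degree one is \emph{pendent}. For $S\subseteq V$, write $\bar S=V\setminus S$, let
$G[S]$ be the induced subgraph, and let $N_S(v)$ be the set of neighbors of $v$ in
$S$. For a subgraph $K$, write $N_K(v)$ for the set of neighbors of $v$ in $K$.
The Laplacian $\bL$ of $G$ acts by
\[
(\bL\by)_v=\sum_{u\in N_G(v)}(y_v-y_u).
\]
An \emph{eigenvector} is always a nonzero real eigenvector of $\bL$. The
\emph{support} of $\by$ is $\{v: y_v\neq0\}$. The following criterion explains the
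interest in supports; our proofs do not use it.

\begin{proposition}[see \cite{Ji} and {\cite[Proposition 1]{Dai}}]\label{prop:test}
A set of leaders makes $G$ controllable if and only if no eigenvector vanishes on
all the leaders.
\end{proposition}

\section{Minimal Perfect Critical Set}\label{sec:mpcs}

\begin{definition}[\cite{DaiYuXie,Dai}]
A \emph{perfect critical set} (PCS) is the support of an eigenvector. A PCS that
properly contains no other PCS is a \emph{minimal perfect critical set} (MPCS).
\end{definition}

Minimality is taken over all eigenvalues at once. By Proposition \ref{prop:test},
the leader sets that control $G$ are those that meet every MPCS.

Given a nonempty set $S\subseteq V$, put
\[
b(v)=|N_{\bar S}(v)|\qquad(v\in S).
\]
If $\by$ vanishes on $\bar S$, the equation $\bL\by=\lambda\by$ reads
\begin{align}
\sum_{u\in N_S(v)}(y_v-y_u)&=(\lambda-b(v))\,y_v &&(v\in S),\label{eq:in}\\
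\sum_{u\in N_S(w)}y_u&=0 &&(w\in\bar S).\label{eq:out}
\end{align}

\section{Minimal Perfect Critical Set of Trees}\label{sec:trees}

\subsection{The Subgraph $G_S$}

Let $G_S$ be the subgraph formed by the edges with at least one end in $S$. Its
vertices are the members of $S$ and their neighbors. We consider three conditions
on a nonempty set $S$.
\begin{itemize}
\item[(a)] Every vertex of $S$ has exactly one neighbor in $\bar S$.
\item[(b)] Every vertex of $\bar S$ has either zero or two neighbors in $S$.
\item[(c)] $G_S$ is connected.
\end{itemize}

\subsection{Three Lemmas on Eigenvectors of Trees}

\begin{lemma}\label{lem:leaf}
For every eigenvector $\by$ and every vertex $r$, there is a pendent vertex
$v\neq r$ with $y_v\neq0$.
\end{lemma}

\noindent\textbf{Proof}\quad
Root $G$ at $r$, and take $v$ in the support as far from $r$ as possible. If $v$
had a child $w$, then $\by$ would vanish at $w$ and at the children of $w$, giving
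$0=\lambda y_w=(\bL\by)_w=-y_v$. So $v$ has no child. Hence $v\neq r$ and $v$ is
pendent. \qed

\begin{lemma}\label{lem:edge}
Let $\bL\by=\by$, where $\by$ vanishes on $\bar S$. Either $\by$ is constant on
each component of $G[S]$, or $G[S]$ has an edge $vu$ with
\[
y_u\neq y_v\quad\text{and}\quad y_u=b(v)\,y_v .
\]
\end{lemma}

\noindent\textbf{Proof}\quad
The edges of $G[S]$ whose ends carry different values form a forest. If there are
any such edges, some vertex $v$ therefore lies on exactly one of them, say $vu$.
Then (\ref{eq:in}) becomes $y_v-y_u=(1-b(v))y_v$. \qed

\medskip
The last lemma constructs an eigenvector. Its alternating signs are those used in
\cite{Dai}, but we place them on a subtree grown inside $G_S$, without assuming
(b) or (c).

\begin{lemma}\label{lem:grow}
Suppose that $S\neq\emptyset$ satisfies {\rm(a)} and that no vertex of $\bar S$
has exactly one neighbor in $S$. Then $S$ contains a PCS $S'$ that satisfies
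{\rm(b)} and {\rm(c)}, with $S'$ in place of $S$.
\end{lemma}

\noindent\textbf{Proof}\quad
Root $G$ at a vertex $r\in S$, and grow a subtree $T$ from $r$ by the following
rule. On reaching a vertex of $S$, take all its children. On reaching a vertex
$w\in\bar S$, take just one child, chosen in $S$. Such a child exists, because $w$
was reached from a parent in $S$ and so has a second neighbor in $S$.

Put $S'=S\cap V(T)$. Every edge of $G$ at a vertex of $S'$ lies in $T$, and every
edge of $T$ meets $S'$. Thus $G_{S'}=T$, which gives (c). A vertex of
$V(T)\setminus S'$ has exactly two neighbors in $S'$, its parent and its chosen
child, while a vertex outside $T$ has none. This gives (b).

For $v\in S'$, let $k(v)$ be the number of vertices of $\bar S$ on the path from
$r$ to $v$, and set $x_v=(-1)^{k(v)}$. Set $x_v=0$ elsewhere. By (a), a vertex
$v\in S'$ has one neighbor of value $0$. Its other neighbors lie in $S'$ and have
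value $x_v$, so $(\bL\bx)_v=x_v$. A vertex $w\notin S'$ has either no neighbors in
$S'$ or two of opposite sign, so $(\bL\bx)_w=0=x_w$. Hence $\bx$ is an eigenvector
with support $S'$. \qed

\subsection{Characterization of the Special MPCS}

\begin{theorem}\label{thm:main}
Let $S$ be a vertex set of the tree $G$. Suppose that $G[S]$ has an isolated
vertex $v_0$ and that $b(v)\leq1$ for all $v\in S$. Then $S$ is an MPCS if and
only if {\rm(a)}, {\rm(b)} and {\rm(c)} hold.
\end{theorem}

\noindent\textbf{Proof}\quad
$(\Rightarrow)$ Let $\by$ be an eigenvector with support $S$. The vertex $v_0$ has
a neighbor in $G$ but none in $S$, so $b(v_0)=1$, and (\ref{eq:in}) at $v_0$ gives
$\lambda=1$. An edge as in Lemma \ref{lem:edge} would have $y_u=0$ or $y_u=y_v$,
and both are impossible. So the left side of (\ref{eq:in}) vanishes for every
$v\in S$. Since $y_v\neq0$, we get $b(v)=1$, which is (a). By (\ref{eq:out}), no
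vertex of $\bar S$ has exactly one neighbor in $S$. Lemma \ref{lem:grow} now gives
a PCS $S'\subseteq S$ satisfying (b) and (c), and minimality forces $S'=S$.

$(\Leftarrow)$ By Lemma \ref{lem:grow}, $S$ contains a PCS. It therefore suffices
to show that every eigenvector $\by$ vanishing on $\bar S$ has support exactly
$S$. By Lemma \ref{lem:leaf}, $y_v\neq0$ at some pendent vertex $v$, necessarily
in $S$. By (a), the only neighbor of $v$ is in $\bar S$, so (\ref{eq:in}) gives
$\lambda=1$. Condition (a) also excludes an edge as in Lemma \ref{lem:edge}, so
adjacent vertices of $S$ carry equal values. By (b) and (\ref{eq:out}), two
vertices of $S$ with a common neighbor in $\bar S$ carry opposite values. By (c),
any two vertices of $S$ are linked by steps of these two kinds. Hence $|y_u|$ has
the same nonzero value for all $u\in S$. \qed

\begin{remark}
The second half of the proof does not use $v_0$. It also shows that, under
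{\rm(a)--(c)}, the eigenvector with support $S$ has eigenvalue $1$, is unique up
to scaling, and can be scaled to have entries $\pm1$ on $S$.
\end{remark}

The description of independent MPCS in \cite[Theorems 1 and 4]{Dai} follows at
once.

\begin{corollary}\label{cor:twins}
An independent set $S$ of the tree $G$ is an MPCS if and only if it consists of
two pendent vertices with a common neighbor.
\end{corollary}

\noindent\textbf{Proof}\quad
Such a pair satisfies (a)--(c). Conversely, let $S$ be an independent MPCS. By
(\ref{eq:in}), all its vertices have the same degree $\lambda$, and by
Lemma \ref{lem:leaf} this degree is $1$. So Theorem \ref{thm:main} applies. By
(c), $G_S$ is a single star with center in $\bar S$, and by (b), $|S|=2$. \qed

\subsection{The Statement for the Simplification Graph $\tilde G$}

In \cite{Dai}, neighbors are counted in the graph $\tilde G$ obtained from $G$ by
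deleting each vertex of $\bar S$ that is adjacent to all of $S$ or to none of $S$.
Under the hypotheses of Theorem \ref{thm:tilde} below, \cite[Theorem 5]{Dai}
asserts that $S$ is an MPCS if and only if
\begin{itemize}
\item[(A)] $|N_{\tilde G}(v)\cap\bar S|=1$ for every $v\in S$.
\end{itemize}
The sufficiency proof there also uses the following property.
\begin{itemize}
\item[(B)] $\tilde G$ is connected, and each of its vertices outside $S$ has
exactly two neighbors in $\tilde G$, both in $S$.
\end{itemize}
Connectivity enters when the auxiliary graph is taken to be a tree. The rest of
(B) is quoted from Propositions 5 and 6 of \cite{Dai}, which assume that $S$ is
already an MPCS. Since (A) does not imply (B), the correct statement is as follows.

\begin{theorem}\label{thm:tilde}
Let $S$ be a proper vertex subset of the tree $G$. Suppose that $\tilde G[S]$ has
an isolated vertex and that $|N_{\tilde G}(v)\cap\bar S|\leq1$ for all $v\in S$.
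\begin{itemize}
\item[\rm(i)] If no vertex is adjacent to all of $S$, then $S$ is an MPCS if and
only if {\rm(A)} and {\rm(B)} hold.
\item[\rm(ii)] If some vertex is adjacent to all of $S$, then $S$ is an MPCS if
and only if it consists of two pendent vertices of $G$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof}\quad
(i) Here $G_S$ is a spanning subgraph of the forest $\tilde G$, and each vertex of
$S$ has the same neighbors in $\tilde G$ as in $G$. So Theorem \ref{thm:main}
applies, and (A) is (a). Condition (c) implies $G_S=\tilde G$, because a forest
has no proper connected spanning subgraph. Condition (B) also implies
$G_S=\tilde G$, because it makes every edge of $\tilde G$ meet $S$. When
$G_S=\tilde G$, condition (B) says exactly that (b) and (c) hold.

(ii) A tree has no triangle, so $S$ is independent. Apply
Corollary \ref{cor:twins}. \qed

\section{Examples and Discussion}\label{sec:discussion}

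\subsection{The Correction Is Necessary}

Each of the following sets satisfies the hypotheses of \cite[Theorem 5]{Dai}.
\begin{enumerate}
\item In the path $v_1v_2v_3v_4v_5$, take $S=\{v_1,v_3,v_4\}$. Then $\tilde G=G$,
and (A) and (c) hold. But (\ref{eq:out}) at $v_5$ forces $y_{v_4}=0$, so $S$ is
not a PCS. Thus (b) cannot be omitted.
\item Attach two pendent vertices to each end of an edge, and let $S$ consist of
these four vertices. Then $\tilde G=G$, and (A) and (b) hold. But each of the two
pendent pairs is already a PCS, so $S$ is not minimal. Thus (c) cannot be omitted.
\item In the path $v_1v_2v_3$, the set $S=\{v_1,v_3\}$ is an MPCS. The vertex
$v_2$ is deleted in forming $\tilde G$, so (A) fails. By Theorem \ref{thm:tilde},
pendent pairs with a common neighbor are the only exceptions to the necessity
of (A).
\end{enumerate}

\subsection{A Tree on Fifteen Vertices}\label{sec:example}

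The tree of \cite[Section 4.1]{Dai} is the union of the paths
\[
v_1v_2v_3v_4v_5v_6,\quad v_5v_7,\quad v_2v_8v_{15},\quad
v_3v_9v_{13}v_{14},\quad v_9v_{10}v_{11}v_{12}.
\]
Let $S=\{v_1,v_3\}\cup\{v_4,v_6\}\cup\{v_{10},v_{12}\}\cup\{v_9,v_{14}\}$. The four
pairs are the neighborhoods in $S$ of $v_2,v_5,v_{11},v_{13}$, and no other vertex
of $\bar S$ has a neighbor in $S$. The graph $G_S=G-\{v_7,v_8,v_{15}\}$ is
connected. So $S$ is an MPCS by Theorem \ref{thm:main}. Its eigenvector equals $1$
on $v_1,v_6,v_{12},v_{14}$ and $-1$ on $v_3,v_4,v_9,v_{10}$. The smaller set
$S\setminus\{v_9,v_{14}\}$ is still a fort, so $S$ is not a minimal fort.

\subsection{Comparison with the Original Proof}

The saving comes from using Lemmas \ref{lem:edge} and \ref{lem:grow} in both
directions of the theorem. Lemma \ref{lem:edge} evaluates one equation at one
vertex. It replaces the matrix induction of \cite[Lemma 2]{Dai} in the necessity
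part, and it replaces the appeal to the kernels of the component Laplacians in the
sufficiency part. Lemma \ref{lem:grow} replaces three separate constructions of
eigenvectors: cutting an edge outside $S$ \cite[Proposition 5]{Dai}, rescaling and
gluing two branches \cite[Proposition 6]{Dai}, and assigning signs on the
contracted tree. All vectors are defined on $G$ itself, and $\tilde G$ is needed
only to translate the statement.

\section{Conclusion}\label{sec:conclusion}

Let $S$ be a vertex set of a tree such that $G[S]$ has an isolated vertex and each
member of $S$ has at most one outside neighbor. We proved that $S$ is an MPCS
exactly when each member has one outside neighbor, each outside vertex has zero or
two neighbors in $S$, and the edges meeting $S$ form a connected graph. This gives
a corrected form of Dai's theorem under its original hypotheses. Sets with a
member having two or more outside neighbors, such as the larger MPCS of Cayley
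trees discussed in \cite{Dai}, are not covered by Theorem \ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{Tanner} H. G. Tanner, On the controllability of nearest neighbor
interconnections, \emph{Proc. 43rd IEEE Conference on Decision and Control}, 2004,
2467--2472.

\bibitem{Ji} Z. Ji, Z. Wang, H. Lin and Z. Wang, Interconnection topologies for
multi-agent coordination under leader-follower framework, \emph{Automatica} 45
(2009), 2857--2863.

\bibitem{DaiYuXie} L. Dai, D. Yu and Z. Xie, On the leaders' graphical
characterization for controllability of path related graphs, arXiv:1906.03384,
2019.

\bibitem{Dai} L. Dai, Minimum leader selection for structural controllability of
undirected graphs with leader-follower framework, arXiv:2112.01169, 2021.

\bibitem{DaiLobster} L. Dai, Minimal leader set for controllability of $k$-distant
trees, arXiv:2202.02741, 2022.

\bibitem{Fiedler} M. Fiedler, Eigenvectors of acyclic matrices,
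\emph{Czechoslovak Math. J.} 25 (1975), 607--618.

\bibitem{Bahmani} A. Bahmani and D. Kiani, Structure of trees with respect to
nodal vertex sets, arXiv:1907.12062, 2019.

\bibitem{Merris} R. Merris, Laplacian graph eigenvectors, \emph{Linear Algebra
Appl.} 278 (1998), 221--236.

\bibitem{Caputo} J.-G. Caputo, I. Khames and A. Knippel, On graph Laplacian
eigenvectors with components in $\{-1,0,1\}$, \emph{Discrete Appl. Math.} 269
(2019), 120--129.

\bibitem{Alencar} J. Alencar, J.-G. Caputo, L. de Lima and A. Knippel, On some
classes of bivalent and trivalent planar graphs, arXiv:2505.13199, 2025.

\bibitem{Forts} T. R. Cameron, L. Hogben, F. H. J. Kenter, S. A. Mojallal and
H. Schuerger, Forts, (fractional) zero forcing, and Cartesian products of graphs,
arXiv:2310.17904, 2023.

\bibitem{CameronLi} T. R. Cameron and K. Li, On the minimal forts of trees,
arXiv:2512.12874, 2025.

\end{thebibliography}

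\end{document}
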